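# The Minimax Rate of Semi-paired Association Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Biomedical cohorts often record two high-dimensional modalities together for a few subjects and separately for many more. Gong *et al.* proposed learning low-dimensional subspaces from all records before testing for association, and argued that this raises power in a factor model. Their analysis treats the subspaces as known, so it does not say how much unpaired data is needed or how much it can help. We answer both questions in the Gaussian factor model by determining the weakest detectable association. Our upper and lower bounds match up to constants that depend only on the error probabilities, uniformly in the three sample sizes, the two dimensions, the number of factors and the signal strengths. Well below the threshold of principal component analysis, unpaired data improve the best test by at most a constant factor. Well above it, they remove all dependence on the ambient dimension. The rate holds throughout the transition, including its critical window, with no logarithmic loss. An explicit spectral test attains it.

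---

Health records rarely contain every measurement for every patient. A study of the link between imaging and gene expression may have thousands of scans, hundreds of expression profiles, and only a few dozen subjects with both. A record with one modality carries no direct evidence of association. It does carry evidence about the directions in which that modality varies, and a test can use this to decide where to look.

The Semi-paired Association Test (SAT) of Gong *et al.* [1] builds on this idea. It learns principal components from paired and unpaired records, then applies the Kernel Independence Test (KIT) [2] to the projected pairs. Theorem 2 of [1] compares the two tests in a factor model. Its proof uses population eigenfunctions and a large-sample approximation, so the number of unpaired records does not enter.

Related theory mostly concerns fully paired data. Ramdas *et al.* [3] gave minimax lower bounds for linear independence testing. Correlated spiked models were studied in [4, 5]. The sharpest results [6, 7] locate the exact detection threshold for one factor, proportionally growing dimensions and a pure-noise null. For partially paired data, Tran and Li [8] showed that unpaired records reduce the variance of inference on canonical directions when the dimension is small relative to the number of pairs. To our knowledge, the minimax rate of the semi-paired testing problem was not known.

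We contribute two results. First, we give a spectral variant of SAT with a finite-sample power guarantee that accounts for learning the subspaces. Second, we prove that no test does better by more than a constant factor. Both results allow unequal sample sizes, arbitrary aspect ratios, a growing number of factors, and factors that are present under the null.

## Results

### Theoretical Framework

Suppose that $X\in\mathbb R^p$ is recorded for $N$ subjects, $Y\in\mathbb R^q$ for $M$ subjects, and both for $n$ of them. Each modality has at most $r$ latent factors, with signal-to-noise ratios at least $\lambda$ and $\mu$ respectively. Put

$$\delta=\frac{N\lambda^2}{p}-1,\qquad \bar p=\frac{p}{(1+\lambda)^2},\qquad w=\min\{1,(r/\bar p)^{1/3}\}.$$

Here $\delta$ is the signed distance from the threshold of principal component analysis [9, 10], and $w$ is the width of the critical window. Define the *effective dimension*

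$$d_X=\begin{cases}\bar p\,|\delta|, & \delta\le -w,\\ r/w^2, & |\delta|\le w,\\ r/\min(\delta,1)^2, & \delta\ge w.\end{cases}\tag{1}$$

Define $d_Y$ in the same way from $(M,q,\mu,r)$, and set

$$\rho_*^2=\Big(1+\frac1\lambda\Big)\Big(1+\frac1\mu\Big)\frac{\sqrt{d_Xd_Y}}{n}.\tag{2}$$

We measure association by the Frobenius norm of the correlation matrix between the two sets of factors. Theorem 2 shows that $\rho_*$ is the order of the weakest detectable association whenever $\rho_*$ is below a constant.

### The Value of Unpaired Data

If $N\lambda^2\le p/2$, then $d_X\asymp r+\bar p$ for every $N$, so unpaired $X$ records leave the rate unchanged. If $N\lambda^2\ge2p$, then $d_X=r$, just as with unlimited unpaired data. At the threshold, $d_X=r^{1/3}\bar p^{2/3}$ when $r\le\bar p$. Table 1 gives an example.

**Table 1.** Order of the number of pairs needed to detect a small correlation $\rho$ when $r=\lambda=\mu=1$, $p=q$ and $N=M$.

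| Records per modality | Pairs needed |
|---|---|
| $N\le p-p^{2/3}$ | $(p-N)/\rho^2$ |
| $p-p^{2/3}\le N\le p+p^{2/3}$ | $p^{2/3}/\rho^2$ |
| $p+p^{2/3}\le N\le 2p$ | $p^2/\{(N-p)^2\rho^2\}$ |
| $N\ge2p$ | $1/\rho^2$ |

When $N=M=n$ and both modalities lie below their windows, (2) becomes $\rho_*^4=(1-\theta)(1-\theta')/(\theta\theta')$, with $\theta=n\lambda^2/p$ and $\theta'=n\mu^2/q$. After a change of notation, this agrees with the threshold in [6, 7].

## Discussion

Just below the threshold, our test keeps about $\bar p|\delta|^3$ principal components, which can be far more than the number of factors. Each component is only weakly aligned with the factors, a phenomenon studied in [11]. Together they carry enough signal to attain the optimal rate.

The result has limits. It assumes jointly Gaussian factors and isotropic noise, and it uses one bound $r$ for both modalities. It gives rates rather than exact constants, and it does not determine the rate when $\rho_*$ is large. It compares worst-case power, and does not assert that the original SAT statistic dominates KIT at every distribution. Our critical value is conservative, and we report no experiments.

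## Method

We describe the model, define the test, and state its guarantees.

### Factor Model

We use the model of [1, Theorem 2], writing $X$ and $Y$ for the feature vectors:

$$X=AZ_x+\sigma_X\epsilon_x,\qquad Y=BZ_y+\sigma_Y\epsilon_y.\tag{3}$$

The factors $Z_x\in\mathbb R^{r_X}$ and $Z_y\in\mathbb R^{r_Y}$ are standard normal and jointly Gaussian, with cross-covariance $R$. The noise vectors are standard normal, independent of each other and of the factors. The unknown parameters satisfy $\sigma_X,\sigma_Y>0$ and

$$1\le r_X,r_Y\le r,\qquad A^\top A\succeq\lambda\sigma_X^2I,\qquad B^\top B\succeq\mu\sigma_Y^2I.$$

No upper bound is placed on the loadings. The null hypothesis is $R=0$. The data matrices are $\mathbf X\in\mathbb R^{N\times p}$ and $\mathbf Y\in\mathbb R^{M\times q}$. Their first $n$ rows are paired, and different subjects are independent.

### Spectral Semi-paired Test

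Let $h_1\ge\dots\ge h_N$ be the eigenvalues of $S=\mathbf X\mathbf X^\top$, and let $h_{N+1}=0$. We use two kinds of kernel matrix $K$. Each has a *budget* $k$ such that $0\preceq K\preceq I$ and $\operatorname{tr}K\le k$.

* The *projection kernel* $\Pi_k$, for $k\le\min(N,p)$, projects onto the eigenvectors with eigenvalue greater than $h_{k+1}$. Its budget is $k$.
* The *ridge kernel* is $I-(h_N-x_0)(S-x_0I)^{-1}$, where $x_0=(1-60\sqrt{N/p})\,h_{\lceil N/200\rceil}$. It is set to zero if $x_0\ge h_N$. Its budget is $N$.

Build a kernel $L$ with budget $k'$ from $\mathbf Y$ in the same way. With $m=\lfloor n/2\rfloor$, reject the null when

$$T:=\sum_{i=1}^m\sum_{j=m+1}^{2m}K_{ij}L_{ij}\ \ge\ \frac{2m}{NM}\sqrt{\frac{kk'}{\alpha}}.\tag{4}$$

Learning the kernels from all records follows [1]. Summing across two halves of the pairs follows the cross-HSIC statistic [12].

**Type I Error.** An elementary variance bound controls the level.

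**Theorem 1 (Informal).** *The test (4) has level $\alpha$ for all sample sizes and dimensions.*

**Test Power.** Our main result is the following.

**Theorem 2 (Informal).** *When $\rho_*$ is small, the test (4) with suitable kernels detects every association with $\|R\|_F\ge C\rho_*$. No test detects every association with $\|R\|_F\ge c\min(\rho_*,1)$.*

Formal statements and proofs are in the Supplementary Information. Theorem 2 there also includes a test that needs no knowledge of $r$, $\lambda$ or $\mu$.

---

# Supplementary Information

## S1. Proof of Theorem 1

**Theorem 1 (Formal).** *Let $\mathbf X$ and $\mathbf Y$ be independent, each with i.i.d. rows, and let $X$ and $-X$ have the same law. Then (4) rejects with probability at most $\alpha$.*

*Proof.* Every kernel satisfies $K(O\mathbf X)=OK(\mathbf X)O^\top$ for orthogonal $O$. In the product of two different summands of $T$, some index occurs exactly once. Changing the sign of that row of $\mathbf X$ shows that the product has mean zero.

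By exchangeability, $\mathbb EK_{12}^2\le k/\{N(N-1)\}\le2k/N^2$, and likewise for $L$. Hence $\mathbb ET^2\le4m^2kk'/(NM)^2$, and Markov's inequality applies. □

## S2. Proof of Theorem 2

**Theorem 2 (Formal).** *Let $\alpha,\beta\in(0,1)$. There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that the following hold for all $2\le n\le\min(N,M)$, $1\le r\le\min(p,q)$ and $\lambda,\mu>0$.*

*(a) If $C\rho_*\le1$, there is a pair of kernels, determined by these parameters, for which (4) has power at least $1-\beta$ at every law in the model with $\|R\|_F\ge C\rho_*$.*

*(b) If $0<\rho\le c\min(\rho_*,1)$, every test of level $\alpha$ in the model has power at most $\alpha+\beta$ at some law in the model with $\|R\|_F=\rho$.*

*(c) For each modality, take the ridge kernel and the projection kernels whose budget is a power of two or the ambient dimension. The Bonferroni combination of the resulting tests (4) satisfies (a) with $\rho_*$ replaced by $(\log N\log M)^{1/4}\rho_*$.*

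We reduce the theorem to four lemmas, which are proved in Sections S4–S7.

**Conventions.** Fix a small $\gamma=\gamma(\beta)>0$. An event is *likely* if its complement has probability at most an absolute constant times $\gamma$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $\alpha$ and $\gamma$, except in Lemmas S5 and S6. We write $\|\cdot\|$ for the operator norm, and $a_\pm$ for positive and negative parts. Primes mark objects built from $Y$.

The kernels are scale invariant, so take $\sigma_X=\sigma_Y=1$. After rotating $Z_x$, we have $A=U\Lambda^{1/2}$, where $U^\top U=I$ and $\Lambda\succeq\lambda I$ is diagonal. Put

$$\Xi=\mathbf XU(I+\Lambda)^{-1/2},\qquad\Gamma=\Xi^\top\Xi,\qquad Q=\Xi\Gamma^{-1/2}\quad(\text{when }N\ge r).$$

Then

$$S=\Xi(I+\Lambda)\Xi^\top+WW^\top.$$

Here $\Xi$ and $W\in\mathbb R^{N\times(p-r_X)}$ are standard Gaussian, and $W$, $W'$, $(\Xi,\Xi')$ are independent. Paired rows of $\Xi$ and $\Xi'$ have cross-covariance $\tilde R=(I+\Lambda^{-1})^{-1/2}R(I+\Lambda'^{-1})^{-1/2}$. Thus $\|\tilde R\|<1$ and

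$$\|\tilde R\|_F^2\ge\frac{\|R\|_F^2}{(1+1/\lambda)(1+1/\mu)},\tag{5}$$

with equality if $\Lambda=\lambda I$ and $\Lambda'=\mu I$. Note also that $d_X,d_Y\ge r$.

**Upper bound.** For a kernel $K$, let

$$G=Q^\top KQ,\qquad\kappa=\frac{\operatorname{tr}K-\operatorname{tr}G}{N-r_X}.$$

Say that $K$ has *gain* $t\in(0,1]$ if $G-\kappa I\succeq tI$ is likely under every law in the model.

**Lemma S1.** *If $N\ge C\sqrt{rd_X}$ with $C$ large enough, one of the kernels in (c) has budget $k\ge r$ and gain $t$ with $k/t^2\lesssim d_X$.*

**Lemma S2.** *Let $K,L$ have budgets $k,k'\ge r$ and gains $t,t'$. If $ntt'\min(1,\|\tilde R\|_F^2)\ge C\sqrt{kk'}$ with $C$ large enough, it is likely that $NMT\ge m^2tt'\|\tilde R\|_F^2/8$.*

*Proof of (a) and (c).* By (5), the hypotheses give $n\min(1,\|\tilde R\|_F^2)\ge C^2\sqrt{d_Xd_Y}$. In particular, Lemma S1 applies to both modalities. Its kernels satisfy

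$$ntt'\min(1,\|\tilde R\|_F^2)\gtrsim C^2\sqrt{kk'}.$$

For large $C$, Lemma S2 makes rejection likely, which proves (a). In (c) there are $O(\log N\log M)$ tests, so each critical value grows by a factor $O(\sqrt{\log N\log M})$. The same argument applies. □

**Lower bound.** Take $r_X=r_Y=r$, $\Lambda=\lambda I$ and $\Lambda'=\mu I$. Let $U$ and $U'$ be independent uniform frames. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws with $R=0$ and $R=\rho e_1e_1^\top$, and put $\tilde\rho=\|\tilde R\|_F$ under $\mathbb P_1$.

Let $\xi$ be the first column of $\Xi$. Given $\mathbf X$, choose $\Phi=(\phi_1,\dots,\phi_N)$ uniformly among the ordered orthonormal eigenbases of $S$. Put $\hat\xi_i=\phi_i^\top\xi$ and

$$\mathcal O=\big(\mathbf X,\Phi,(|\hat\xi_i|)_i\big),\qquad E=\Big\{\sum_i\hat\xi_i^4\le v|\xi|^4\Big\}.$$

We give the test the enlarged observation $(\mathcal O,\mathcal O')$. Let $\mathcal L_*$ be its likelihood ratio.

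**Lemma S3.** *After possibly increasing $N$, we have $N\ge3$, and $E$ is likely for some $v$ with $1/N\le v\lesssim1/d_X$. Here $d_X$ is evaluated at the original $N$.*

**Lemma S4.** *If $N,M\ge3$, $v\ge1/N$ and $v'\ge1/M$, then for an absolute constant $C'$,*

$$\mathbb E_0[\mathcal L_*^2\mathbf 1_{E\cap E'}]\le1+\sum_{s\ge2}\Big\{(C'n\tilde\rho^2\sqrt{vv'})^s+(4\tilde\rho^2)^s\Big\}.$$

*Proof of (b).* We use the standard truncated second moment method. Increasing $N$ and $M$ is harmless, since a test may ignore records. Equality in (5) gives $\tilde\rho^2\le c^2\min(1,\sqrt{d_Xd_Y}/n)$. For small $c$, the bound in Lemma S4 is therefore at most $1+\gamma$.

Each modality has the same law under $\mathbb P_0$ and $\mathbb P_1$, so $\mathbb P_1(E\cap E')=1-O(\gamma)$. Hence $\mathbb E_0(\mathcal L_*\mathbf 1_{E\cap E'}-1)^2=O(\gamma)$ and $\mathbb E_0|\mathcal L_*-1|=O(\sqrt\gamma)$, with absolute constants. For small $\gamma$, the power averaged over $(U,U')$ is at most $\alpha+\beta$. □

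**Known inequalities.** We use the following facts. The first three are standard consequences of Gaussian or spherical concentration and net arguments [13].

* **(F1)** For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+u$ of $\sqrt b$, with probability at least $1-2e^{-u^2/2}$.
* **(F2)** For independent standard Gaussian vectors $g_j$ of dimension at most $r$, $\mathbb E\|\sum_ja_j(g_jg_j^\top-I)\|\lesssim\sqrt r\|a\|_2+r\|a\|_\infty$.
* **(F3)** For a uniform frame $Q$ in $\mathbb R^N$ with at most $r$ columns and a fixed symmetric $B$, $\mathbb E\|Q^\top BQ-N^{-1}(\operatorname{tr}B)I\|\lesssim\|B\|\sqrt{r/N}$.
* **(F4)** [14, Theorem 2] In (F1), for $0<u\le\sqrt{a/b}$, the largest squared singular value exceeds $(\sqrt a+\sqrt b)^2(1+u)$ with probability at most $C\exp(-a^{1/4}b^{3/4}u^{3/2}/C)$.
* **(F5)** [15] A density $e^{-V}$ on a convex set with $\nabla^2V\succeq\nu I$ has covariance at most $I/\nu$.

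## S3. Spectral Estimates near the Threshold

Put $N_0=N-r_X$, $p_0=p-r_X$, $n_0=\min(N_0,p_0)$ and $w_0=(r/n_0)^{1/3}$. Assume $\min(N,p)\ge2r$, so that $w_0\le1$.

If $-1/2\le\delta\le1$, then $\lambda^2\asymp p/N$ and $\bar p\asymp\min(N,p)$. In this range, (1) gives

$$w_0\asymp w,\qquad\frac1{d_X}\asymp\frac{\delta_+^2}{r}+\frac1{n_0(w_0+\delta_-)}.\tag{6}$$

Complete $Q$ to an orthonormal basis, and split $W$ into row blocks $W_1,W_2$ in this basis. Define

$$\tilde S=\frac{S-(N_0+p_0)I}{\sqrt{N_0p_0}},\qquad H=Q^\top\tilde SQ.$$

We have $Q^\top SQ=\Gamma^{1/2}(I+\Lambda)\Gamma^{1/2}+W_1W_1^\top$. By (F1), it is likely that $\|\Gamma-NI\|\lesssim\sqrt{rN}$ and $\|W_1W_1^\top-p_0I\|\lesssim\sqrt{rp}$. On this event,

$$\begin{aligned}&H\succeq\{\sqrt{1+\delta}\,(1-Cw_0^{3/2})-Cw_0^{3/2}\}I,\\&\|H-\sqrt{1+\delta}\,I\|\le Cw_0^{3/2}\quad\text{if }\Lambda=\lambda I\text{ and }\delta\le1.\end{aligned}\tag{7}$$

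Let $e_j$ be the eigenvalues of $W_2W_2^\top$. Put $s_j=(e_j-N_0-p_0)/\sqrt{N_0p_0}$ and $\omega_j=e_j/(N_0p_0)$. At most $n_0$ of the weights $\omega_j$ are nonzero, and

$$n_0\omega_j\le2+|s_j|,\qquad n_0\omega_j\ge1\ \text{ if }s_j\ge0.\tag{8}$$

For $\operatorname{Im}\zeta>0$, the Schur complement formula gives

$$\mathcal G(\zeta):=Q^\top(\zeta-\tilde S)^{-1}Q=(\zeta-H-\Sigma(\zeta))^{-1},\qquad\Sigma(\zeta)=\sum_j\frac{\omega_jg_jg_j^\top}{\zeta-s_j}.$$

Given $W_2$, the $g_j$ are independent standard Gaussian vectors. Let $\sigma(\zeta)=\sum_j\omega_j/(\zeta-s_j)$. Let $\mathfrak m=(\zeta-\sqrt{\zeta^2-4})/2$ be the root of $\mathfrak m+1/\mathfrak m=\zeta$ with $|\mathfrak m|<1$.

**Lemma S5.** *Fix $\varepsilon\in(0,1/8]$. Let $\zeta=x+iy$, with $1\le x\le3$ and $y\ge\max(\varepsilon|x-2|,w_0^2)$. With constants depending only on $\varepsilon$, we have $\operatorname{Im}(1/\mathfrak m)\asymp\sqrt y+y$ and*

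$$\mathbb E|\sigma-\mathfrak m|+\mathbb E\|\Sigma-\mathfrak mI\|\lesssim w_0^{3/2}(1+y^{-1/4}).$$

*Proof.* The argument of $\sqrt{\zeta^2-4}$ lies in $[\frac12\arctan\varepsilon,\frac{3\pi}4]$. Hence $\operatorname{Im}(1/\mathfrak m)\asymp\Delta:=|\mathfrak m-1/\mathfrak m|\asymp\sqrt y+y$.

We use a second moment version of the recursive moment method for local laws [16]. Put

$$z=N_0+p_0+\sqrt{N_0p_0}\,\zeta,\qquad B=(z-W_2W_2^\top)^{-1},\qquad f=\sigma^2-\zeta\sigma+1.$$

Then $\hat\sigma:=\operatorname{tr}(BW_2W_2^\top)=z\operatorname{tr}B-N_0=\sqrt{N_0p_0}\,\sigma$. Differentiating in $W_2$ gives

$$\operatorname{div}(BW_2)=(p_0+\hat\sigma)\operatorname{tr}B+\operatorname{tr}(B^2W_2W_2^\top),\qquad\nabla\hat\sigma=2zB^2W_2.$$

Therefore

$$\operatorname{tr}(W_2^\top BW_2)-\operatorname{div}(BW_2)=-\frac{N_0p_0}{z}f-\sum_j\frac{\omega_j}{(\zeta-s_j)^2}.$$

Let $J=|\operatorname{Im}\sigma|$ and $u=(1+y)/(n_0y)$. Then $|z|/(N_0p_0y)\lesssim u$, and

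$$\sum_j\frac{\omega_j}{|\zeta-s_j|^2}=\frac Jy,\qquad\sum_j\frac{\omega_j}{|\zeta-s_j|^3}\le\frac J{y^2}.$$

Multiplying the identity by $\bar f$ and using Gaussian integration by parts yields

$$\mathbb E|f|^2\lesssim u\,\mathbb E[|f|J]+u^2\,\mathbb E[|2\sigma-\zeta|J].$$

Put $a=|\sigma-\mathfrak m|$ and $b=|\sigma-1/\mathfrak m|$, so that $|f|=ab$ and $|2\sigma-\zeta|\le a+b$. Since $\operatorname{Im}\sigma\le0$, we have $b\ge J+\operatorname{Im}(1/\mathfrak m)$. Thus $J\le b$ and $b\asymp a+\Delta$. It follows that $\mathbb Ea^2b^2\lesssim u\mathbb Eab^2+u^2\mathbb Eb^2$, and hence

$$\mathbb E[a^2(a+\Delta)^2]\lesssim u^2\,\mathbb E(a+\Delta)^2.$$

Increasing functions of $a$ are positively correlated, so $\mathbb Ea^2\lesssim u^2$. In particular, $\mathbb EJ\lesssim\min(\sqrt y,1)$.

Now let $\mathbf a_j=\omega_j/(\zeta-s_j)$. By (8), $n_0\omega_j\lesssim1+y+|\zeta-s_j|$. This gives $\|\mathbf a\|_\infty\lesssim u$ and

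$$\|\mathbf a\|_2^2\lesssim uJ+\|\mathbf a\|_1/n_0\le uJ+\|\mathbf a\|_2/\sqrt{n_0}.$$

Thus $\|\mathbf a\|_2^2\lesssim uJ+1/n_0$. By (F2), $\mathbb E\|\Sigma-\sigma I\|\lesssim w_0^{3/2}(1+y^{-1/4})+ru$. Since $y\ge w_0^2$, the first term dominates both $ru$ and $\mathbb Ea$. □

Write $\Pi(a)$ for the spectral projection of $\tilde S$ on $(a,\infty)$.

**Lemma S6.** *There is an absolute $C_0$ with the following property. Fix $C_0w_0\le t\le1/10$ and $\vartheta\in[-1/2,2]$. Outside an event of probability $O(\sqrt{w_0/t})$, these statements hold with absolute constants.*

*(i) $\operatorname{rank}\Pi(2+t^2/2)\le r$, and $\Pi(2-t^2)$ and $\Pi(2-2t^2)$ both have rank $\asymp n_0t^3$.*

*(ii) If $H\succeq(1-t)I$, then $Q^\top\Pi(2-2t^2)Q\succeq ctI$. If $H\succeq(1+3t)I$, then $Q^\top\Pi(2+t^2/2)Q\succeq ctI$.*

*(iii) If $I/2\preceq H\preceq(1+\vartheta)I$, then*

$$\|Q^\top\Pi(2-t^2)Q\|\lesssim b(t):=\vartheta_++\frac{t^2}{t+\vartheta_-}+w_0\sqrt{\frac t{t+\vartheta_-}}.$$

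*Proof.* Put $\eta=\varepsilon t^2$. We choose the absolute constant $\varepsilon$ small, and then $C_0$ large.

*Counts.* By (F4), $\max_js_j\le2+t^2/2$ except with probability $Ce^{-n_0t^3/C}$. Put $x=2-t^2/2$. By Lemma S5, except with probability $O((w_0/t)^{3/2})$, the error $|\sigma-\mathfrak m|$ is at most a small multiple of $t$ at the three points $2+it^2$, $x+i\eta$ and $x+4i\eta$. Then

$$\sum_{|s_j-2|\le2t^2}\omega_j\le5t^2|\operatorname{Im}\sigma(2+it^2)|\lesssim t^3.$$

The inequality $\mathbf 1_{|u|<4}\ge(1+u^2)^{-1}-2(16+u^2)^{-1}$ gives

$$\sum_{|s_j-x|<4\eta}\omega_j\ge\eta\Big\{|\operatorname{Im}\sigma(x+i\eta)|-\tfrac12|\operatorname{Im}\sigma(x+4i\eta)|\Big\}\gtrsim t^3.$$

The last step uses $|\operatorname{Im}\mathfrak m(x+iy)|=\frac12\sqrt{4-x^2}+O(y/t)$ and the smallness of $\varepsilon$. Part (i) follows from (8) and Cauchy interlacing.

*Smoothed projections.* Now take $x=2\pm t^2$ and put $\mathcal G_0=(1/\mathfrak m-H)^{-1}$. By Lemma S5 and a union bound, except with probability $O((w_0/t)^{3/2})$,

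$$\|\Sigma-\mathfrak mI\|\le\tfrac12\operatorname{Im}(1/\mathfrak m)\quad\text{at }\zeta=x+i2^j\eta\text{ for all }j\ge0.\tag{9}$$

The positive matrix $\operatorname{Im}(\zeta-\Sigma)$ decreases by at most a factor of two between consecutive points. Hence $\|\mathcal G(x+iy)\|\lesssim(\sqrt y+y)^{-1}$ for all $y\ge\eta$.

Set $\theta=0$ for (ii) and $\theta=\vartheta_-$ for (iii). Since $|1/\mathfrak m|\ge1$, we have $\|\mathcal G_0\|\lesssim(\sqrt y+y+\theta)^{-1}$ in both cases.

For $h>0$, the function $(1/\mathfrak m-h)^{-1}$ is the Stieltjes transform of the probability measure

$$\nu_h(ds)=\frac{\sqrt{(4-s^2)_+}}{2\pi\{(1-h)^2+h(2-s)\}}\,ds+(1-h^{-2})_+\,\boldsymbol\delta_{h+1/h}.$$

Put $\psi(u)=\frac12+\frac1\pi\arctan u$ and $\Psi(h)=\int\psi((s-x)/\eta)\,\nu_h(ds)$. We have

$$\psi\Big(\frac{s-x}\eta\Big)=\frac12-\frac1\pi\int_\eta^\infty\operatorname{Re}\frac{dy}{x+iy-s},\qquad\mathcal G-\mathcal G_0=\mathcal G(\Sigma-\mathfrak mI)\mathcal G_0.$$

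Together these give

$$\Big\|Q^\top\psi\Big(\frac{\tilde S-x}\eta\Big)Q-\Psi(H)\Big\|\lesssim\int_\eta^\infty\frac{\|\Sigma-\mathfrak mI\|\,dy}{(\sqrt y+y)(\sqrt y+y+\theta)}\lesssim w_0\sqrt{\frac t{t+\theta}}.\tag{10}$$

Indeed, the integral has mean $O(w_0^{3/2}/\sqrt{t+\theta})$ by Lemma S5. The last bound therefore fails with probability $O(\sqrt{w_0/t})$.

*Part (ii).* Take $x=2-t^2$ in the first case and $x=2+t^2$ in the second. Every eigenvalue $h$ of $H$ satisfies $\Psi(h)\ge\frac12\nu_h([x,\infty))\ge c_0t$. This follows from the density when $|h-1|\le t$, and from the atom otherwise.

At $x+i\eta$ we have $\operatorname{Im}(1/\mathfrak m)\ge t/2$ in the first case, and $|1/\mathfrak m|\le1+2t$ in the second. Thus (9) gives $\|\mathcal G\|\le2\|\mathcal G_0\|\le4/t$ there. Now use

$$\tfrac32\mathbf 1_{u>-1}\ge\psi(u)+\frac u{1+u^2}$$

with (10) to obtain $\frac32Q^\top\Pi(x-\eta)Q\succeq(c_0t-Cw_0-4\varepsilon t)I$. Since $c_0$ does not depend on $\varepsilon$, this proves (ii).

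*Part (iii).* Take $x=2-t^2$, so that $\Pi(x)\preceq2\psi((\tilde S-x)/\eta)$. Substituting $s=2-\tau^2$ gives, for $h\ge1/2$,

$$\Psi(h)\lesssim(h-1)_++\int_0^\infty\frac{t^2\tau^2\,d\tau}{(t^2+\tau^2)\{(1-h)^2+\tau^2\}}=(h-1)_++\frac{\pi t^2}{2(t+|1-h|)}.$$

Combining this with (10) proves (iii). □

From now on, let $C_1=\max(C_0,\gamma^{-2})$. The conclusions of Lemma S6 are likely for any fixed $t\in[C_1w_0,1/10]$. They are also likely simultaneously for all $t=2^jC_1w_0$ in this interval, because the failure probabilities sum geometrically.

## S4. Proof of Lemma S1

*Small dimension.* Let $C_2$ be a large constant, and suppose $p\le C_2r$. Taking $C\ge2C_2$ gives $N\ge2p$. For $K=\Pi_p$ we then have $G=I$ and $\kappa\le1/2$. The gain is $1/2$, and $p\lesssim r\le d_X$.

In the remaining cases $p>C_2r$, so $w_0$ is as small as we wish. Let $c_2$ be a small absolute constant. If $k\lesssim n_0t^3$ and $t\le c_2$, then $\kappa\le k/N_0\lesssim t^3$ is at most half of the lower bound in Lemma S6(ii).

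*Above the window: $\delta\ge20C_1w_0$.* Take $t=\min(\delta/20,c_2)$ and a power of two $k\in[r,2r]$. By (7), $H\succeq(1+3t)I$ is likely. By Lemma S6, $\Pi_k$ has gain $\gtrsim t$. Finally, $k/t^2\lesssim r/\min(\delta,1)^2\lesssim d_X$ by (1) and (6).

*In and just below the window: $-c_2/2\le\delta<20C_1w_0$.* Take $t=\delta_-+C_1w_0$. By (7), $H\succeq(1-t)I$ is likely. Take a power of two $k\asymp n_0t^3$ that exceeds both $r$ and the upper rank bound in Lemma S6(i). Then $\Pi_k$ has gain $\gtrsim t$, and $k/t^2\asymp n_0t\asymp d_X$ by (6).

*Far below the window: $\delta<-c_2/2$.* Here $d_X\ge\bar p|\delta|\gtrsim\bar p$. If $p\le N/2$, then $\lambda<1$ and $p\le4\bar p$, so $\Pi_p$ suffices.

Otherwise use the ridge kernel. We show that its gain is $\gtrsim t_1:=\sqrt{N/\bar p}$, which is enough because $N/t_1^2=\bar p$. We have $t_1\le1+\sqrt2$, and the hypothesis makes $t_1/\sqrt{r/N}$ as large as we wish.

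Put $S_0=WW^\top$, $\eta=10\sqrt{Np}$ and $j_0=\lceil N/200\rceil>r$. By (F1), it is likely that $\|S_0-pI\|\le\eta$, that $\Gamma\succeq NI/2$, and that the leading $j_0\times j_0$ block of $S_0$ is at least $pI/2$. Interlacing then gives $h_{j_0}\ge p/2$ and $|h_{j_0}-p|\le\eta$. Hence

$$2\eta\le p-x_0\lesssim\eta,\qquad h_N-x_0\ge\eta,\qquad s:=N^{-1}\operatorname{tr}(S_0-x_0)^{-1}\asymp1/\eta.$$

Expanding the resolvent in powers of $p-S_0$,

$$\|Q^\top(S_0-x_0)^{-1}Q-sI\|\le\sum_{j\ge0}\frac{\|Q^\top(p-S_0)^jQ-N^{-1}\operatorname{tr}\{(p-S_0)^j\}I\|}{(2\eta)^{j+1}}.$$

The right side does not involve $x_0$, and $Q$ is independent of $S_0$. By (F3), it is likely to be $O(\sqrt{r/N}/\eta)$. Since $s(1+\lambda)N\asymp t_1$, the Woodbury formula gives

$$Q^\top(S-x_0)^{-1}Q=\Big([Q^\top(S_0-x_0)^{-1}Q]^{-1}+\Gamma^{1/2}(I+\Lambda)\Gamma^{1/2}\Big)^{-1}\preceq(s-ct_1/\eta)I.$$

Also $\operatorname{tr}(S-x_0)^{-1}\ge Ns-r/\eta$, because $S-S_0$ is positive semidefinite of rank at most $r$. The normalized trace of this resolvent on the complement of $Q$ is therefore at least $s-r/(\eta N_0)$. Multiplying by $h_N-x_0$ yields

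$$G-\kappa I\succeq(ct_1-r/N_0)I\succeq\tfrac c2t_1I.\qquad\square$$

## S5. Proof of Lemma S2

The kernels depend on the same pairs that enter $T$. We control this dependence by conditioning on Gram matrices. Let $\Xi_1,\Xi_2$ be the first two blocks of $m$ rows of $\Xi$, and put

$$\Gamma_j=\Xi_j^\top\Xi_j,\qquad D_j=\Xi_j^\top\Xi_j',\qquad\bar D_j=\mathbb E[D_j\mid\Gamma_j,\Gamma_j'].$$

**Lemma S7.** *If $m\ge10r$, then*

$$\operatorname{Cov}(D_j\mid\Gamma_j,\Gamma_j')\preceq\frac2m\|\Gamma_j\|\|\Gamma_j'\|\,I,\qquad\mathbb E\|\bar D_j-m\tilde R\|_F^2\lesssim mr\|\tilde R\|_F^2.$$

*Proof.* Put $\nu=m-r_X-r_Y-1\ge m/2$ and $\Theta=\tilde R(I-\tilde R^\top\tilde R)^{-1}$. By the Wishart density formula, $V=\Gamma_j^{-1/2}D_j\Gamma_j'^{-1/2}$ has conditional density proportional to

$$\det(I-V^\top V)^{\nu/2}e^{\langle F,V\rangle}\mathbf 1_{\|V\|<1},\qquad F=\Gamma_j^{1/2}\Theta\Gamma_j'^{1/2}.$$

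Every term of $-\log\det(I-V^\top V)=\sum_{i\ge1}\operatorname{tr}\{(V^\top V)^i\}/i$ is convex, and the first is $\|V\|_F^2$. By (F5), $\operatorname{Cov}V\preceq I/\nu$ for every $F$. This proves the first claim.

The mean $\bar V(F)$ has derivative $\operatorname{Cov}V$, so it is $1/\nu$-Lipschitz. Also $\bar V(0)=0$. With $e=\|(\Gamma_j/m)^{1/2}-I\|+\|(\Gamma_j'/m)^{1/2}-I\|$, it follows that

$$\|\bar D_j-m\bar V(m\Theta)\|_F\lesssim me(1+e)^3\|\Theta\|_F.$$

By (F1), the total variance of $\bar D_j$ is $O(mr\|\Theta\|_F^2)$. Since $\mathbb E\bar D_j=m\tilde R$, this proves the second claim when $\|\tilde R\|\le1/2$. So far only $m\ge8r$ was needed.

In general, rotate the columns so that $\tilde R$ is diagonal. Let $a\le4\|\tilde R\|_F^2$ be the number of singular values above $1/2$. The corresponding rows and columns of $D_j$ contain at most $2ar$ entries, each of variance at most $2m$.

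For the remaining block, let $P$ project onto the span of the corresponding $2a$ columns of $\Xi_j$ and $\Xi_j'$. These are independent of the other columns. Condition further on them and on the $P$-projections of the other columns. This can only increase the variance of the conditional mean.

The $P$-part of the block has total variance at most $4ar^2$. The $(I-P)$-part is an independent instance of the case already proved, with $m-2a\ge8r$ rows. Each contribution is $O(mr\|\tilde R\|_F^2)$. □

*Proof of Lemma S2.* The hypothesis makes $mtt'/r$ large. Complete $Q$ to an orthogonal matrix $V=[Q,Q_\perp O]$, where $O$ is an independent Haar matrix. Put $W^\natural=V^\top W$, which is independent of $(\Xi,\Xi',O)$. By equivariance, $K=VK^\natural V^\top$, where $K^\natural$ depends only on $(\Gamma,W^\natural)$ and has leading block $G$. Do the same for $L$.

Let $\mathcal F$ be generated by $\Xi,\Xi',W^\natural,W'^\natural$. Let $\mathcal H\subset\mathcal F$ be generated by the four Gram matrices $\Gamma_j,\Gamma_j'$, the rows of $\Xi,\Xi'$ beyond $2m$, and $W^\natural,W'^\natural$. The matrix

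$$g=N\Gamma^{-1/2}(G-\kappa I)\Gamma^{-1/2}$$

is $\mathcal H$-measurable. We work on the likely $\mathcal H$-measurable event on which

$$tI/2\preceq g\preceq2I,\qquad\|\Gamma_j\|\le2m,\qquad\|\bar D_j-m\tilde R\|_F^2\lesssim mr\|\tilde R\|_F^2,$$

and the primed analogues hold. Write $\langle D,\tilde D\rangle_g=\operatorname{tr}(gDg'\tilde D^\top)$.

*Averaging over $O$ and $O'$.* We have $\mathbb E[K\mid\mathcal F]=\Xi g\Xi^\top/N+\kappa I$. For symmetric $B$, the fluctuation of $\langle K,B\rangle$ has a part linear in $O$ and a part quadratic in $O$.

The linear part has variance $O(\operatorname{tr}(BQGQ^\top B)/N)$, because $K^\natural_{12}K^\natural_{21}\preceq G$. The quadratic part has variance $O(k\|B\|_F^2/N^2)$, by Schur orthogonality on traceless symmetric matrices. Since $\kappa\lesssim k/N$,

$$\operatorname{Var}(N\langle K,B\rangle\mid\mathcal F)\lesssim\operatorname{tr}(B\Xi g\Xi^\top B)+k\|B\|_F^2.$$

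Let $\mathbf k$ and $\mathbf l$ be the $m\times m$ blocks of $NK$ and $ML$ used in (4), so that $NMT=\langle\mathbf k,\mathbf l\rangle$. They are independent given $\mathcal F$. With $P_j=\Xi_jg\Xi_j^\top$, their conditional moments satisfy

$$\bar{\mathbf k}=\Xi_1g\Xi_2^\top,\qquad\operatorname{Cov}\mathbf k\preceq C(P_1\otimes I+I\otimes P_2+kI),$$

and likewise for $\mathbf l$. Hence $\mathbb E[NMT\mid\mathcal F]=\langle D_1,D_2\rangle_g$. By independence,

$$\operatorname{Var}\langle\mathbf k,\mathbf l\rangle=\langle\bar{\mathbf l},(\operatorname{Cov}\mathbf k)\bar{\mathbf l}\rangle+\langle\bar{\mathbf k},(\operatorname{Cov}\mathbf l)\bar{\mathbf k}\rangle+\operatorname{tr}(\operatorname{Cov}\mathbf k\operatorname{Cov}\mathbf l).\tag{11}$$

The terms are controlled by the following estimates and their symmetric versions:

$$\operatorname{tr}(\bar{\mathbf l}^\top P_1\bar{\mathbf l})\lesssim m\|D_1\|_g^2,\qquad\|\bar{\mathbf l}\|_F^2\lesssim rm^2,\qquad\operatorname{tr}(P_jP_j')=\|D_j\|_g^2,\qquad\operatorname{tr}P_j\lesssim mr.$$

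Since $k,k'\ge r$, we obtain

$$\operatorname{Var}(NMT\mid\mathcal F)\lesssim m(\|D_1\|_g^2+\|D_2\|_g^2)+kk'm^2.$$

*Averaging over $D_1$ and $D_2$.* These are independent given $\mathcal H$. By Lemma S7, their covariances are $O(m)I$ on a space of dimension at most $r^2$. Put

$$a^2=m^2\|\tilde R\|_g^2\ge m^2tt'\|\tilde R\|_F^2/4.$$

Then $\|\bar D_j-m\tilde R\|_g^2\lesssim a^2r/(mtt')$, so $\|\bar D_j-m\tilde R\|_g\le a/10$. Apply (11) to $D_1,D_2$ and use the law of total variance. This gives

$$\mathbb E[NMT\mid\mathcal H]=\langle\bar D_1,\bar D_2\rangle_g\ge\tfrac34a^2,\qquad\operatorname{Var}(NMT\mid\mathcal H)\lesssim ma^2+kk'm^2.$$

The hypothesis makes $a^2/(m\sqrt{kk'})$ large. By Chebyshev's inequality, $NMT\ge a^2/2$ is likely. □

## S6. Proof of Lemma S3

For $i\le\min(N,p)$, put $\mathbf v_i=\mathbf X^\top\phi_i/\sqrt{h_i}$ and $U_i=U^\top\mathbf v_i$. Let $u_i$ be the first entry of $U_i$. Then

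$$\Xi^\top\phi_i=\sqrt{\frac{h_i}{1+\lambda}}\,U_i,\qquad\hat\xi_i=\sqrt{\frac{h_i}{1+\lambda}}\,u_i,\tag{12}$$

and $\hat\xi_i=0$ for larger $i$. Given $(\mathbf X,\Phi)$, the density of $U$ with respect to the uniform law is proportional to

$$\exp\Big\{\frac\lambda{2(1+\lambda)}\sum_ih_i|U_i|^2\Big\}.\tag{13}$$

Write $\mathbb E_*$ for expectation under (13). This law is invariant under right rotations of $U$. With $P_{ij}=\langle U_i,U_j\rangle$, the averages of $u_i^4$ and $u_i^2u_j^2$ over such rotations are, respectively,

$$\frac{3P_{ii}^2}{r(r+2)}\qquad\text{and}\qquad\frac{P_{ii}P_{jj}+2P_{ij}^2}{r(r+2)}.\tag{14}$$

The next lemma shows that $\xi$ cannot concentrate on a late eigenvector without also loading on the earlier ones.

**Lemma S8.** *Let $j<i\le k\le\min(N,p)$, and let $\chi\ge0$ be a bounded function of $\|\sum_{s\le k}U_sU_s^\top\|$. Then $\mathbb E_*[\chi u_i^4]\le3\,\mathbb E_*[\chi u_i^2u_j^2]$.*

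*Proof.* Rotate in the plane of $\mathbf v_i,\mathbf v_j$, so that $\dot U_i=-U_j$ and $\dot U_j=U_i$. This flow preserves $\chi$ and the uniform law. The derivative of the logarithm of (13) is $\frac\lambda{1+\lambda}(h_j-h_i)P_{ij}$. Integrating the derivative of $P_{ii}P_{ij}$ by parts gives

$$\mathbb E_*[\chi(P_{ii}^2-P_{ii}P_{jj}-2P_{ij}^2)]=-\frac\lambda{1+\lambda}(h_j-h_i)\,\mathbb E_*[\chi P_{ii}P_{ij}^2]\le0.$$

Since $\chi$ is invariant under right rotations, (14) finishes the proof. □

*Proof of Lemma S3.* The bound $|\xi|^2\gtrsim N$ is likely. By Markov's inequality, it suffices to arrange $d_X\lesssim N$ and to find a likely event $\Omega$ with

$$\mathbb E\Big[\mathbf 1_\Omega\sum_i\hat\xi_i^4\Big]\lesssim N^2/d_X.$$

Let $c_3=c_3(\gamma)$ be small. If $\delta\ge1$ or $w\ge c_3$, then $d_X\lesssim r$. Increase $N$ to at least $\max(r,3)$. By (12) and (14),

$$\mathbb E\sum_i\hat\xi_i^4\le\frac3{r^2}\mathbb E\|\Gamma\|_F^2=\frac{3N(N+r+1)}r\lesssim\frac{N^2}r,$$

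as required.

Now let $\delta<1$ and $w<c_3$. If $\delta<-1/2$, increase $N$ to $\lceil p/(2\lambda^2)\rceil$. Since $\lambda^2/p\le w^3$, the new $\delta$ lies in $[-1/2,-1/4]$, and $d_X$ changes by a factor of at most four. We may therefore assume $-1/2\le\delta\le1$. Then (6) holds, $w_0$ is small, and $d_X\lesssim n_0\le N$.

Take $\vartheta=\sqrt{1+\delta}-1+Cw_0^{3/2}$, with $C$ from (7). Let $t_j=2^jC_1w_0$ for $0\le j\le J$, where $t_J\in(1/20,1/10]$. Let $k_j=\operatorname{rank}\Pi(2-t_j^2)$, which is a function of $\mathbf X$. Put $a_0=(N+p)/(1+\lambda)$.

For $i\le k_J$ we have $h_i\ge N_0+p_0\gtrsim N+p$. By (F1), Lemma S6 and (12), there is a likely event $\Omega$ on which, for all $j$,

$$h_1\lesssim N+p,\qquad k_j\gtrsim n_0t_j^3,\qquad\Big\|\sum_{i\le k_j}U_iU_i^\top\Big\|\le B_j:=\frac{CNb(t_j)}{a_0}.$$

The first two conditions depend only on $\mathbf X$. Let $\chi_j$ be the indicator of the third. By (14),

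$$\mathbb E_*\Big[\chi_0\sum_{i\le k_0}u_i^4\Big]\le\frac3{r^2}\mathbb E_*\Big[\chi_0\Big\|\sum_{i\le k_0}U_iU_i^\top\Big\|_F^2\Big]\le\frac{3B_0^2}r.$$

Averaging Lemma S8 over the first $k_{j-1}$ indices gives

$$\mathbb E_*\Big[\chi_j\sum_{k_{j-1}<i\le k_j}u_i^4\Big]\le\frac{3B_j^2}{k_{j-1}}.$$

Lemma S8 with $\chi=1$, together with (12) and the ordering of the $h_i$, gives

$$\mathbb E_*\sum_{i>k_J}\hat\xi_i^4\le\frac{3\,\mathbb E_*|\xi|^4}{k_J}.$$

On $\Omega$ we have $\hat\xi_i^2\lesssim a_0u_i^2$. Since $r\asymp n_0t_0^3$, the three bounds yield

$$\begin{aligned}\frac1{N^2}\mathbb E\Big[\mathbf 1_\Omega\sum_i\hat\xi_i^4\Big]&\lesssim\frac1{n_0}+\frac1{n_0}\sum_{j=0}^J\Big\{\frac{\vartheta_+^2}{t_j^3}+\frac{t_j}{(t_j+\vartheta_-)^2}+\frac{w_0^2}{t_j^2(t_j+\vartheta_-)}\Big\}\\&\lesssim\frac{\vartheta_+^2}r+\frac1{n_0(w_0+\vartheta_-)}.\end{aligned}$$

Finally, $\vartheta_+^2\lesssim\delta_+^2+r/n_0$ and $w_0+\vartheta_-\gtrsim w_0+\delta_-$. By (6), the last expression is $O(1/d_X)$. □

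## S7. Proof of Lemma S4

*Hidden signs.* Work under $\mathbb P_0$. Reflecting $U$ in the direction $\mathbf v_i$ preserves (13) and changes the sign of $\hat\xi_i$ alone. Given $\mathcal O$, the signs of the nonzero $\hat\xi_i$ are therefore independent and uniform.

Let $\tilde\xi$ be a conditionally independent copy of $\xi$ given $\mathcal O$. It has the same length as $\xi$. The cosine of the angle between them is $\varrho=\sum_i\epsilon_i\hat\xi_i^2/|\xi|^2$, where the $\epsilon_i$ are independent uniform signs. Define an operator $0\preceq\mathcal T\preceq I$ on Gaussian $L^2(\mathbb R^N)$ by

$$\langle f,\mathcal Tf\rangle=\mathbb E\big[\mathbf 1_E\,\mathbb E[f(\xi)\mid\mathcal O]^2\big]=\mathbb E[\mathbf 1_Ef(\xi)f(\tilde\xi)].$$

The law of $(\xi,\tilde\xi,\mathbf 1_E)$ is invariant under simultaneous orthogonal transformations of $\xi$ and $\tilde\xi$.

Let $\mathcal P_\ell$ project onto functions whose angular part is a spherical harmonic of degree $\ell$. By the Funk–Hecke formula [17], $\mathcal T$ acts on its range as multiplication by $\mathbb E[\mathbf 1_EP_\ell(\varrho)\mid|\xi|]$. Here $P_\ell$ is the normalized Gegenbauer polynomial. It has the Laplace representation [17]

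$$P_\ell(\varrho)=\mathbb E_\omega\big(\varrho+i\omega\sqrt{1-\varrho^2}\big)^\ell,$$

where $\omega$ is a coordinate of a uniform point on $S^{N-2}$.

The multiplier vanishes for odd $\ell$, by symmetry of $\varrho$. On $E$, Khintchine's inequality bounds the conditional $L^\ell$ norm of $\varrho$ by $C\sqrt{\ell v}$. The $L^\ell$ norm of $\omega$ is at most $C\sqrt{\ell/N}\le C\sqrt{\ell v}$. Hence

$$\mathcal T\preceq\bar{\mathcal T}:=\mathcal P_0+\sum_{\ell=2,4,\dots}\min\{1,(C\ell v)^{\ell/2}\}\,\mathcal P_\ell.$$

*Hermite expansion.* By Mehler's formula [18], the likelihood ratio of the complete data, including $U$ and $U'$, is

$$\mathcal L=\sum_{\mathbf j\in\mathbb N_0^n}\tilde\rho^{|\mathbf j|}H_{\mathbf j}(\xi)H_{\mathbf j}(\xi').$$

Here $H_{\mathbf j}$ are the orthonormal Hermite polynomials in the first $n$ coordinates, and $\mathcal L_*=\mathbb E_0[\mathcal L\mid\mathcal O,\mathcal O']$.

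Each $\mathcal P_\ell$ preserves Hermite degree. Let $\bar{\mathcal T}_s$ be the compression of $\bar{\mathcal T}$ to $\operatorname{span}\{H_{\mathbf j}:|\mathbf j|=s\}$. It vanishes for odd $s$. Independence of the modalities under $\mathbb P_0$ gives

$$\mathbb E_0[\mathcal L_*^2\mathbf 1_{E\cap E'}]=\langle\mathcal L,(\mathcal T\otimes\mathcal T')\mathcal L\rangle\le1+\sum_{s\ge2}\tilde\rho^{2s}\|\bar{\mathcal T}_s\|_F\|\bar{\mathcal T}_s'\|_F.\tag{15}$$

For $s>n$, we have $\|\bar{\mathcal T}_s\|_F^2\le\binom{n+s-1}s\le4^s$. It remains to prove $\|\bar{\mathcal T}_s\|_F\le(C'nv)^{s/2}$ for even $s\le n$.

*Restriction to the pairs.* Identify $H_{\mathbf j}$ with the monomial $x^{\mathbf j}/\sqrt{\mathbf j!}$, now in all $N$ variables, and declare these monomials orthonormal. This identification commutes with orthogonal transformations [18]. It makes the Laplacian $\Delta$ the adjoint of multiplication by $|x|^2$. For a harmonic homogeneous polynomial $h$ of degree $\ell$,

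$$\Delta(|x|^{2i}h)=2i(2i+2\ell+N-2)|x|^{2i-2}h.\tag{16}$$

Let $s=\ell+2j$. On polynomials of degree $s$, the operator $|x|^{2j}\Delta^j$ is positive semidefinite. By (16), it acts on the range of $\mathcal P_\ell$ as a scalar of size at least $(2N)^jj!$. Thus

$$\mathcal P_\ell\preceq\frac{|x|^{2j}\Delta^j}{(2N)^jj!}.$$

The compression of $|x|^{2j}\Delta^j$ to the first $n$ variables is the same operator in $n$ variables. Its rank is at most $\binom{n+\ell-1}\ell\le(2n)^\ell/\ell!$. By (16) with $n$ in place of $N$, its norm is at most $(3sn)^j$. The compression of $\mathcal P_\ell$ therefore has Frobenius norm at most

$$\Big\{\frac{(2n)^\ell}{\ell!}\Big\}^{1/2}\frac{(3s/2)^j}{j!}\Big(\frac nN\Big)^j\le\Big\{\frac{(2n)^\ell}{\ell!}\Big\}^{1/2}e^{3s/2}(nv)^j.$$

Multiply by $(C\ell v)^{\ell/2}$, read as $1$ for $\ell=0$. Use $\ell^\ell\le e^\ell\ell!$, and sum over even $\ell\le s$. This gives $\|\bar{\mathcal T}_s\|_F\le(C'nv)^{s/2}$. Substituting into (15) proves Lemma S4 and completes the proof of Theorem 2. □
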